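# The Price of Splitting a Ranking: Near-Tight Regret Ratios under Smooth Log-Concave Noise via Rank Assembly

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who has $q$ items ranked in each of $T$ rounds can do better than a duelling learner, but also shows $q/2$ times as many items. We ask what the ranking itself contributes: how much does minimax regret grow if the same $q$ slots must be split into separately ranked blocks of size at most $k$? We consider random utility models in which items may be repeated and the noise law is known, log-concave and satisfies an analyticity condition. We determine the worst ratio over all utility classes of range $B$, up to factors polylogarithmic in $qT$. It is governed by the probability that one weak item avoids last place among strong ones. The upper bound holds for every class and horizon, with an additive term $B/(qT)$. For long enough horizons, a class on three items attains it. Under Plackett-Luce, splitting into pairs costs only a polylogarithmic factor for every class. Under symmetric noise, such as Gaussian noise, splitting can cost a factor $q/k$ up to logarithms. The main tool is a procedure that assembles a long ranking from short ones while controlling the regret it pays.

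## 1 Introduction

Anyone collecting preferences from people or automated judges must choose a list length. Long lists are harder to judge, so it matters whether they teach something that the same items, shown in short lists, would not.

**Problem setting.** In each round a learner shows $q$ items and pays their average suboptimality. It either sees a noisy ranking of all of them, or must partition them into blocks of size at most $k$ and sees only the ranking inside each block. The utility function belongs to an arbitrary known class. We compare the two minimax regrets.

**Existing theoretical results.** For linear utilities in dimension $d$ and $q\le\sqrt d$, Strachan et al. [2026] prove regret $\tilde O(\dot\mu_{\min}^{-1}d\sqrt{T/q})$, where $\dot\mu_{\min}$ bounds the slope of the pairwise link from below. They match the dependence on $d,q,T$ for Gaussian noise when repeats are allowed. Lee et al. [2025] obtain related gains under Plackett-Luce.

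A factor $\sqrt q$ is also what one would expect from $q/2$ unrelated duels per round. Indeed, Strachan et al. suggest, as a heuristic, keeping only one *independence chain*, meaning one collection of disjoint pairs. Their results leave open what this discards when utilities are nonlinear or when the link saturates.

**Approach.** Independence preserving rank breaking extracts independent short rankings from a long one. We go in the opposite direction, and call this *rank assembly*. We draw almost all of the judge's noise ourselves. The outcome tells us which utility differences matter and what it will cost to measure them. We then draw the remaining noise in a distorted coordinate that can be handled by local measurements. The distortion is increasing, so the ranking is unaffected.

**Contributions.** Our results assume a known noise law satisfying Assumption 2.1, a fixed utility function, and that items may be repeated.

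1. We assemble a ranking of $q$ items from blocks of size at most $k$ (Theorem 3.1). Up to logarithms, the regret overhead is at most an explicit number $\Gamma_{q,k}(B)$.
2. We deduce that splitting multiplies the minimax regret of every class of range $B$ by at most $\tilde O(\Gamma_{q,k}(B))$, apart from an additive $B/(qT)$ (Theorem 3.2). No dimension or covering number appears.
3. We show that this factor is attained, up to logarithms, once $T$ is large enough (Theorem 3.4).

**Notation.** The symbols $c,C$ denote positive constants that depend only on the noise law and may change between lines. We write TV for total variation distance. The notation $\tilde O$ hides powers of $\log(qT)$.

## 2 Learning Framework

### 2.1 The Ranking Model

Let $\mathcal A$ be a finite set and $u:\mathcal A\to\mathbb R$ an unknown utility. A list $(x_1,\dots,x_n)$ is ranked in decreasing order of $u(x_i)+\zeta_i$. The noises are independent across slots and rounds, including slots holding the same item. They have a known density $f$ and distribution function $F$. Put $\bar F=1-F$.

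**Assumption 2.1.** We have $f=e^{-V}$ for a convex $V:\mathbb R\to\mathbb R$. For some $K\ge1$, the function $V$ extends holomorphically to $|\operatorname{Im}z|<1/K$ and satisfies
$$|V'(z)|\le K\,W(\operatorname{Re}z),\qquad\text{where } W:=1+V-\min_{\mathbb R}V .$$

The Gaussian, Gumbel and logistic laws qualify, with $V'(z)$ equal to $z$, $1-e^{-z}$ and $\tanh(z/2)$ respectively. The assumption is preserved by reflection.

### 2.2 Upset Probabilities

For independent noises $\zeta_i,\zeta'_j$, define
$$U_{a,b}(\Delta):=\mathbb P\Big(\max_{i\le a}\zeta_i-\min_{j\le b}\zeta'_j>\Delta\Big),\qquad \nu:=U_{1,1}.$$
This is the probability that one of $a$ weak items beats one of $b$ strong items across a utility gap $\Delta$. For $2\le k\le q$, our central quantity is
$$\Gamma_{q,k}(B):=\max_{0\le\Delta\le B}\frac{U_{1,q-1}(\Delta)}{U_{1,k-1}(\Delta)} .$$
Monotonicity and a union bound give
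$$1\le\Gamma_{q,k}(B)\le\min\Big\{\Big\lceil\frac{q-1}{k-1}\Big\rceil,\ \frac1{\nu(B)}\Big\}.\tag{1}$$

**Example 2.1 (Plackett-Luce).** For Gumbel noise and $x=e^{-\Delta}\le1$,
$$U_{1,b}(\Delta)=1-\prod_{j=1}^b\frac{j}{j+x}\le x(1+\log b),\qquad \nu(\Delta)\ge x/2.$$
Hence $\Gamma_{q,k}(B)\le2(1+\log q)$ for all $k$ and $B$.

**Example 2.2 (Reflected Gumbel noise).** Here $U_{1,b}(\Delta)=b/(b+e^\Delta)$. Thus $\Gamma_{q,k}(B)$ is of order $\min\{q/k,\,1+e^B/k\}$, although every duel has the same law as in Example 2.1.

**Example 2.3 (Symmetric noise).** Suppose $f$ is even, and define $z_q$ by $\bar F(z_q)=1/q$. The function $\Lambda=-\log\bar F$ is convex and increasing, and $\Lambda(\zeta)$ is standard exponential. Therefore
$$q^{-2}\le\nu(2z_q)\le\mathbb P\big(\Lambda(\zeta)+\Lambda(\zeta')\ge2\log q\big)=(1+2\log q)\,q^{-2}.$$
Also $U_{1,q-1}(2z_q)\ge q^{-1}(1-(1-1/q)^{q-1})\ge1/(2q)$, and $U_{1,k-1}\le k\nu$. So for $B\ge2z_q$,
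$$\Gamma_{q,k}(B)\ge\frac{q}{2k(1+2\log q)}.$$

### 2.3 Regret under Splitting

In each round a *$k$-block learner* chooses a list $(x_{t,1},\dots,x_{t,q})$ and a partition of its slots into blocks of size at most $k$. It observes the ranking within each block. For a class $\mathcal F$ of utilities, let
$$\mathcal R^{(k)}_T(\mathcal F):=\inf_{k\text{-block learners}}\ \sup_{u\in\mathcal F}\ \mathbb E\sum_{t=1}^T\frac1q\sum_{i=1}^q\big(\max u-u(x_{t,i})\big).$$
The class has *range $B$* if $\max u-\min u\le B$ for every $u\in\mathcal F$.

The case $k=q$ is the multi-set ranking model of Strachan et al. [2026]. The case $k=2$ keeps one independence chain. A learner offering at most $q$ distinct items can be emulated with $k=q$: filling the spare slots with uniformly random members of its assortment preserves expected regret.

## 3 Reduction via Rank Assembly and Analysis

Throughout, Assumption 2.1 holds, $2\le k\le q$, and $\Gamma:=\Gamma_{q,k}(B)$. We present the assembly theorem, then its regret consequence, then the lower bound.

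### 3.1 Assembling a Long Ranking

A *wave* is a collection of blocks requested together, before any of their rankings is seen.

**Theorem 3.1.** *Let $L\ge C\log q$ be an integer. Consider a list of $q$ items whose unknown utilities $u_1,\dots,u_q$ differ by at most $B$. Algorithm 1 requests blocks of at most $k$ copies of these items, in at most $CL$ waves, and has the following properties.*

1. *Its output is within $e^{-L/5}$ in TV of a ranking of the whole list.*
2. *Let $n_i$ be the number of copies of item $i$ that it requests. Let $\gamma_i\ge0$ be any charges with $\gamma_i\ge\gamma_j$ whenever $u_i\le u_j$. Then*
$$\mathbb E\sum_i\gamma_in_i\le CL^{18}\,\Gamma\sum_i\gamma_i .$$

The charges are what make this useful for regret. Bounding only the total number of requests would still allow most of them to fall on the one bad item of an otherwise optimal list.

For small constants $c_0,c_1$, the algorithm uses the scales
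$$\omega=c_0L^{-2},\qquad r=\omega/1000,\qquad \sigma=r/\sqrt{8L},\qquad \eta=c_1r/L,\qquad N=3L .$$
It draws known *hints* $H_i$ and works with the unknown numbers $v_i:=u_i+H_i$.

Its only access to data is a routine $\mathrm{Gauge}(i,j)$, constructed in Appendix B, which estimates $x=v_i-v_j$. Up to negligible TV error, the output $X\in[-\infty,\infty]$ of this routine satisfies:

- **(G1)** If $X$ is finite, then $|X-x|\le\eta$. If $X=\pm\infty$, then $\pm x>20r$.
- **(G2)** If $|x|\le20r$, then $\mathbb EX=x$.

> **Algorithm 1: Rank assembly.** To *give up* is to output a fixed permutation.
>
> 1. **Hints.** Draw independent $Z_i\sim f$ and $G_i\sim\mathcal N(0,\sigma^2)$, and set $H_i=Z_i+G_i$. Give up unless $\min\{F(Z_i),\bar F(Z_i)\}\ge e^{-L/4}$ and $|G_i|\le r$ for all $i$.
> 2. **Sort.** Choose a uniformly random pivot $j$ and call $X=\mathrm{Gauge}(i,j)$ for every other $i$ in the current sublist. Attach $i$ to $j$ if $|X|\le r$, send it left if $X<-r$, and send it right if $X>r$. Recurse on both sides in parallel. Give up at depth $CL$.
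> 3. **Chart.** Give the leftmost pivot the position $\hat v=0$. Place each subsequent pivot $\min\{|X|,20r\}$ above its predecessor, where $X$ is their gauge value from Step 2. For $i$ attached to $j$ with gauge value $X$, put $\hat v_i=\hat v_j+X$. Say that $i$ *uses* the four integers from $\lfloor\hat v_i/r\rfloor-1$ to $\lfloor\hat v_i/r\rfloor+2$, and let $I_i$ be the interval they span. For each used integer $n$, draw a representative $j(n)$ uniformly among its users.
> 4. **Resample.** For each $i$, draw $L^2$ independent uniform proposals in $I_i$. Test all proposals in parallel, accepting each with the probability $A$ defined in (7). Give up if some item has no accepted proposal. Otherwise rank the items in decreasing order of their first accepted proposals.

Step 3 is well defined. Of two consecutive pivots, one is an ancestor of the other in the recursion, so they have been gauged against each other.

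*Proof sketch.* Given the hints, a true ranking sorts the values $v_i+\xi_i$, where the residuals $\xi_i$ are independent and of order $\sigma$. The representatives define an unknown increasing piecewise linear map $\psi$, and it suffices to sample each $\psi^{-1}(v_i+\xi_i)$. On $I_i$, this density involves only four differences $v_{j(n)}-v_i$. Unbiased estimates of them allow rejection sampling. Random pivots and representatives spread the gauge calls evenly over the items. A call can be expensive, but only for unlikely hints. Appendix C gives the full proof. ∎

### 3.2 Regret Comparison for Every Class

**Theorem 3.2.** *For every class $\mathcal F$ of range $B$ and every $T\ge1$,*
$$\mathcal R_T^{(q)}(\mathcal F)\le\mathcal R_T^{(k)}(\mathcal F)\le C\log^{18}(qT)\,\Gamma_{q,k}(B)\,\mathcal R_T^{(q)}(\mathcal F)+\frac{B}{qT}.$$

*Proof.* The first inequality holds by definition. For the second, take any $q$-block learner and set $L=\lceil C\log(qT)\rceil$. Answer each of its $T$ lists using Algorithm 1.

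Fix one list. Let $\gamma_i=\max u-u_i$, and let $\bar\gamma$ be their average. A wave whose blocks have total size $n$ can be packed greedily into at most $2n/q+1$ rounds. Fill the spare slots with singleton blocks drawn uniformly from the list, and spend at least one round on each list.

Theorem 3.1 with unit charges bounds the expected number of rounds by $CL^{18}\Gamma$. The filler costs at most $\bar\gamma$ per round in expectation. Theorem 3.1 with the charges $\gamma_i$ bounds the expected regret of the requested blocks by $CL^{18}\Gamma\bar\gamma$. So the list costs at most $CL^{18}\Gamma\bar\gamma$ in total.

The sequence of $T$ lists is within $Te^{-L/5}$ in TV of its law under true rankings. If the original learner has regret $R$, the simulation therefore has regret at most
$$CL^{18}\,\Gamma\,\big(R+BT^2e^{-L/5}\big).$$
It lasts at least $T$ rounds, and stopping after $T$ cannot increase regret. Since $\Gamma\le q$, the error term is at most $B/(qT)$ when the constant in $L$ is large enough. ∎

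**Remark 3.3.** Let $\mathcal R_n^{\rm duel}$ denote minimax regret with one duel in each of $n$ rounds. For even $q$, playing the pairs one after another gives $\mathcal R^{\rm duel}_{qT/2}\le(q/2)\mathcal R_T^{(2)}$. Thus Theorem 3.2 turns any duelling lower bound into a ranking lower bound, which also applies to assortments of distinct items.

For example, under Plackett-Luce a duelling lower bound $M\sqrt n$ yields a ranking lower bound $M\sqrt{T/q}$, up to logarithms and the additive term. This holds however $M$ depends on the class.

### 3.3 Lower Bound

**Theorem 3.4.** *Let $B\ge1$ and $T\ge\max\{q,\nu(B)^{-2}\}$. There is a class $\mathcal F$ of range $B$, consisting of two utilities on three items, such that $\mathcal R^{(k)}_T(\mathcal F)>0$ and*
$$\mathcal R_T^{(k)}(\mathcal F)\ge\frac{c\,\Gamma_{q,k}(B)}{\log^{11}(qT)}\ \mathcal R_T^{(q)}(\mathcal F).$$

In this class, two good items are too close to be told apart directly. The utility of a third, poor item reveals which is better. A copy of the poor item is informative only when it beats a good item, and a long list gives it more chances to do so. Appendix D contains the proof.

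Combining the two theorems with (1) and the examples gives the following.

**Corollary 3.5.** *The upper bounds below omit the additive term $B/(qT)$.*

1. *Under Plackett-Luce, splitting into pairs multiplies the minimax regret of any class by at most $C\log^{19}(qT)$.*
2. *For any noise satisfying Assumption 2.1, the factor is at most $C\log^{18}(qT)/\nu(B)$. It is therefore polylogarithmic for fixed $B$.*
3. *If the noise is also symmetric, $B\ge\max\{1,2z_q\}$ and $T\ge\max\{q^4,\nu(1)^{-2}\}$, then the worst factor over classes of range $B$ is $q/k$, up to powers of $\log(qT)$.*

For the lower bound in part 3, apply Theorem 3.4 with range $\max\{1,2z_q\}$. For Gaussian noise this range is only $O(\sqrt{\log q})$.

## 4 Related Literature

**Ranking feedback.** The closest work is that of Strachan et al. [2026], from which we take the model. The average regret comes from Saha [2021], and the use of independent disjoint pairs from Negahban et al. [2018].

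The effect of list length has been studied task by task. Hajek et al. [2014] treat estimation from partial rankings. Vojnović and Yun [2017] show that, for estimation from winners, the benefit of larger sets depends strongly on the noise. Saha and Gopalan [2020] study best-item identification, and Alovisetti et al. [2026] study ranking recovery under log-concave noise.

**Reductions between bandit models.** Ailon et al. [2014] reduce duelling bandits to numerical ones. Akash et al. [2026] build multi-duelling learners out of duelling learners. Theorem 3.2 goes the other way, converting an arbitrary learner for long lists into one for short lists.

**Simulation from comparisons.** Comparing experiments by simulating one from another goes back to Blackwell [1953] and Le Cam [1964]. In the Luce model, Fotakis et al. [2022] sample a winner exactly from duels, combining rough estimates with rejection. Chierichetti et al. [2026] show that pairs suffice to learn that model with optimal query complexity. Their sorting and clustering stage resembles our Step 2, which is Quicksort [Hoare, 1962] with ties.

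Our power series estimators follow a standard Bernoulli factory idea [Keane and O'Brien, 1994, Nacu and Peres, 2005]. Adding Gaussian noise and resampling from the posterior is the basic step of the proximal sampler [Lee et al., 2021].

## 5 Conclusion and Discussion

For known noise satisfying Assumption 2.1, with repeats allowed, $\Gamma_{q,k}(B)$ gives the largest regret advantage of long rankings over short ones, up to logarithms and for long enough horizons. The pairwise link does not determine this advantage: Examples 2.1 and 2.2 share a link and lie at opposite extremes. Gaussian and Gumbel noise, which existing linear bounds treat alike, also differ by a factor of nearly $q$.

The comparison is statistical. The logarithmic factors are large, and we make no claim about running time. The lower bound uses a specially built class and does not say that every class benefits. Assembly also needs the utility to stay fixed over several rounds. Changing contexts, unknown noise and non-smooth noise are not covered.

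## A Details on Upset Probabilities

In all appendices, $L\ge C\log q$ for a large constant $C$. In particular, $L$ exceeds any constant that we need it to exceed.

We use standard facts about log-concave densities on $\mathbb R$. They have exponential tails, their distribution and survival functions are log-concave, and convolution preserves log-concavity [Prékopa, 1973]. If $g$ is such a density with distribution function $G$, then $g\circ G^{-1}$ is concave [Bobkov, 1996]. Hence
$$g\ge\|g\|_\infty\min\{G,1-G\}.\tag{2}$$

On the real line $|W'|\le KW$, so $W(x+t)\le eW(x)$ for $|t|\le1/K$. For real $x$ and complex $|z|<1/K$, it follows that
$$|V(x+z)-V(x)|\le eK|z|\,W(x).\tag{3}$$
Write $F_*=\min\{F,\bar F\}$. Then
$$W\le\log(C/F_*),\qquad f\le CWF_* .\tag{4}$$
The first bound is (2) applied to $f$. The second holds because, by (3), $f\ge f(x)/e$ within distance $1/(eKW(x))$ of $x$.

**Lemma A.1.** *Let $a,b\le q$ and $g=-U'_{a,b}$. Suppose $p:=U_{a,b}(D)\in[e^{-L},3/4]$. If $c_0$ is small enough, then:*

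1. *$g(D)\ge cp/L$;*
2. *$g$ extends holomorphically near $D$, and $|g(D+z)/g(D)-1|\le1/2$ for $|z|\le6\omega$;*
3. *$U_{a,b}(D-\omega)\le3p/2$.*

*Part 3 also holds, trivially, when $p>3/4$.*

*Proof.* The maximum of $a$ noises has the log-concave density $h=aF^{a-1}f$. The minimum $M$ of $b$ noises likewise has a log-concave density, so $g$ is log-concave. By exponential tails, at least half the mass of $g$ lies in $[-CL,CL]$. Thus $\|g\|_\infty\ge c/L$, and (2) gives part 1.

For part 2, put $\Psi=W+(a-1)\log(1/F)\ge1$, so that $he^\Psi\le Cq$. Fix a real $x$ and $|z|\le1/L$. With all functions evaluated at $x$, (3) gives
$$t:=\Big|\frac{F(x+z)}{F(x)}-1\Big|\le|z|\,e^{eK|z|W}\,\frac fF .$$
We claim that $(a-1)\log(1+t)\le CL|z|\Psi$. By (4), this follows in each of three cases.

- If $F\le1/2$, then $\log(1+t)\le C|z|W\le C|z|\log(1/F)$.
- If $F>1/2$ and $W\le2L$, then $t\le CL|z|\bar F\le CL|z|\log(1/F)$.
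- If $F>1/2$ and $W>2L$, then $t\le C|z|e^{-W/2}\le C|z|/q$.

Setting $\lambda=CL|z|$, we obtain
$$|h(x+z)/h(x)-1|\le e^{eK|z|W}(1+t)^{a-1}-1\le e^{\lambda\Psi(x)}-1 .$$
When $\lambda\le1$ we have $|h(x+z)|\le Cq$, so $g(D+z)=\mathbb E\,h(D+z+M)$ is holomorphic. Apply Jensen's inequality under the law of $M$ reweighted by $h(D+M)/g(D)$. This yields
$$|g(D+z)/g(D)-1|\le\big(Cq/g(D)\big)^\lambda-1\le e^{CL^2|z|}-1,$$
which proves part 2.

Finally, part 2 gives $p\ge3\omega g(D)$ and $U_{a,b}(D-\omega)-p\le\frac32\omega g(D)$. Part 3 follows. ∎

**Lemma A.2.** *Fix $D$.*

1. *The ratio $U_{a,b}(D)/U_{1,b}(D)$ is non-increasing in $b$.*
2. *If $U_{a,b}(D)\le1/2$, then $U_{a+1,b}(D)$ and $U_{a,b+1}(D)$ are at most $3/4$.*

*Proof.* The ratio is the mean of the non-decreasing function $m\mapsto\sum_{l=0}^{a-1}F(D+m)^l$ under the density proportional to $\bar F(D+m)\bar F(m)^{b-1}f(m)$. Raising $b$ reweights this density by a decreasing function, which cannot raise the mean.

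For part 2, let $M$ be the minimum of $b$ noises. Jensen's inequality gives
$$1-U_{a+1,b}(D)\ge\mathbb E\,F(D+M)^{2a}\ge(1-U_{a,b}(D))^2 .$$
The argument for $b$ is the same. ∎

## B Construction of the Gauge

Condition on Step 1 of Algorithm 1 not giving up. Define
$$\alpha_i=\frac1{\bar F(H_i)},\qquad\beta_i=\frac1{F(H_i)},\qquad J_i=\beta_i+\alpha_i\Big(1+\frac1q\sum_{l\ne i}\beta_l\Big).$$
By (4), both $W$ and $f/F_*$ are at most $CL$ within distance $1/K$ of $Z_i$. Since $|H_i-Z_i|\le r$, this gives
$$\alpha_i\le\frac2{\bar F(Z_i)},\qquad\beta_i\le\frac2{F(Z_i)},\qquad\nu(H_i-H_j)\ge\frac1{\alpha_i\beta_j}\ge e^{-L}.\tag{5}$$

We first choose the shape of the blocks. This is where $\Gamma$ enters.

**Lemma B.1.** *Let $D=H_i-H_j\in[0,B+\omega]$ and $s=\alpha_i(1+\beta_j/q)$. One can choose $a,b\ge1$ with $a+b\le k$ such that $p=U_{a,b}(D)$ lies in $[e^{-L},3/4]$ and*
$$a/p\le C\Gamma s,\qquad b/p\le C\Gamma(s+\beta_j).$$

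*Proof.* Let $m=\lfloor k/2\rfloor$, $\bar a=\min\{\lfloor\alpha_i\rfloor,m\}$, $\bar b=\min\{\lfloor\beta_j\rfloor,m\}$ and $\bar p=U_{\bar a,\bar b}(D)$.

An upset occurs whenever the maximum exceeds $H_i$ and the minimum is below $H_j$. Using $1-(1-y)^n\ge\frac12\min\{1,ny\}$, we obtain for every $n\ge1$
$$U_{\bar a,n}(D)\ge\frac{\bar a}{4\alpha_i}\min\{1,n/\beta_j\}.$$

We claim that $\bar p\ge c\bar a/(\Gamma s)$. If $\bar b=\lfloor\beta_j\rfloor$, take $n=\bar b$ above. Otherwise $\bar b=m$. The definition of $\Gamma$, Lemma A.1(3) and the inequality $k-1\le2m$ then give
$$U_{1,q-1}(D)\le\tfrac32\Gamma\,U_{1,k-1}(D)\le3\Gamma\,U_{1,m}(D).$$
By Lemma A.2(1), $\bar p\ge U_{\bar a,q-1}(D)/(3\Gamma)$. Taking $n=q-1$ proves the claim.

Thus $\bar a/\bar p\le C\Gamma s$. If $\bar a=m$, the same bound holds for $\bar b/\bar p$. Otherwise $\bar a\ge\alpha_i/2$, and since $\bar b\le\min\{\beta_j,q\}$,
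$$\bar b/\bar p\le C\Gamma\,\bar b\,(1+\beta_j/q)\le C\Gamma\beta_j .$$

Now move from $(1,1)$ to $(\bar a,\bar b)$, raising one coordinate by one at each step. Stop early if $U_{a,b}(D)\ge1/2$. Because $\nu(D)\le1/2$, Lemma A.2(2) ensures $p\le3/4$. We also have $p\ge\bar p/2$, and $p\ge e^{-L}$ by (5). ∎

**Definition of $\mathrm{Gauge}(i,j)$.** Return $0$ if $i=j$. Otherwise assume $D=H_i-H_j\ge0$, swapping the arguments and negating the answer if necessary.

1. If $D>B+\omega$, return $+\infty$.
2. If $\nu(D)>1/12$, set $a=b=1$. Otherwise take $a,b$ from Lemma B.1 and run a *screen*: request $L^{12}$ duels between $i$ and $j$, and return $+\infty$ if $i$ wins more than a quarter of them.
3. Let $p=U_{a,b}(D)$ and $g=-U'_{a,b}$. Request $N+1$ batches of $\lceil L^{12}/p\rceil$ blocks, each block holding $a$ copies of $i$ and $b$ copies of $j$. For $l=0,\dots,N$, let $\hat p_l$ be the fraction of blocks in batch $l$ in which some copy of $i$ beats some copy of $j$. Put $w_l=(\hat p_l-p)/g(D)$.
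4. If $|w_0|>\omega/20$, return $\operatorname{sign}(w_0)\cdot\infty$. Otherwise return $P=\sum_{n=1}^N\theta_n\,w_1\cdots w_n$, with $\theta_n$ defined next.

Let $\phi(z)=(U_{a,b}(D-z)-p)/g(D)$. By Lemma A.1, $\phi(0)=0$ and $|\phi'-1|\le1/2$ on the disc $|z|\le\omega$. For $|w|\le\omega/2$, the map $z\mapsto z-\phi(z)+w$ is therefore a contraction of this disc into itself. So $\phi$ has a holomorphic inverse $\sum_{n\ge1}\theta_nw^n$ on $|w|<\omega/2$. Cauchy's estimate gives $|\theta_n|\le\omega(2/\omega)^n$.

**Lemma B.2.** *A call takes at most two waves. Its output is within $e^{-3L}$ in TV of a law satisfying (G1) and (G2). For charges as in Theorem 3.1, the expected charge of its requests is at most $CL^{13}\Gamma(J_i\gamma_i+J_j\gamma_j)$.*

*Proof.* Write $x=v_i-v_j$, so that $u_j-u_i=D-x$. If $D>B+\omega$, then $x>\omega$ and the answer is correct. Otherwise, to analyse the output, imagine that the batches are drawn even when the screen returns.

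*A good event.* If the screen is run and $x\le\omega$, then $i$ wins each duel with probability at most $\nu(D-\omega)\le1/8$. The screen then returns with probability at most $e^{-cL^{12}}$.

Each $w_l$ has mean $\phi(x)$. If $|x|\le\omega$, a block shows an upset with probability at most $3p/2$. Bernstein's inequality and $g(D)\ge cp/L$ give
$$\mathbb P\big(|w_l-\phi(x)|>\eta/8\big)\le2\exp(-cL^{10}\eta^2)\le2e^{-cL^4}.$$
If $|x|>\omega$, stochastic monotonicity gives $\operatorname{sign}(x)\,w_0\ge\omega/2-\eta/8$, outside an event of the same probability. Let $E$ be the event that none of these failures occurs. Then $\mathbb P(E^c)\le e^{-L^3}$.

*Property (G1).* Work on $E$. Since $|\phi(x)|\le\frac32|x|$ for $|x|\le\omega$, an output of $\pm\infty$ implies $\pm x>\omega/50=20r$. A finite output implies that $|x|\le\omega$, and that $|\phi(x)|$ and all $|w_l|$ are at most $\omega/8$. In that case
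$$|P-x|\le\sum_{n\ge1}|\theta_n|\,n\,\frac\eta8\Big(\frac\omega8\Big)^{n-1}+\omega4^{-N}\le\frac{4\eta}9+\omega4^{-N}\le\eta .$$

*Property (G2).* Let $|x|\le20r$. Independence of the batches gives $|\mathbb EP-x|\le\omega4^{-N}$. Also $|P|\le e^{CL^2}$ always, because $|w_l|\le1/g(D)$.

Let $X'$ equal $P$ on $E$ and $x$ elsewhere. Then $|X'-x|\le\eta$ and
$$|\mathbb EX'-x|\le\omega4^{-N}+e^{CL^2-L^3}\le\eta e^{-4L}.$$
Mixing in a point mass at $x+\eta$ or $x-\eta$, with weight at most $e^{-4L}$, makes the mean exactly $x$. The total change in TV is at most $e^{-3L}$.

*Charge.* The screen costs at most $CL^{13}(\gamma_i+\gamma_j)$, and so do the batches when $\nu(D)>1/12$. It remains to bound the cost of the batches when $\nu(D)\le1/12$.

If $u_i\le u_j$, then $\gamma_j\le\gamma_i$. By Lemma B.1 the batches cost at most
$$CL^{13}\,\frac{a\gamma_i+b\gamma_j}p\le CL^{13}\,\Gamma\,(s\gamma_i+\beta_j\gamma_j),$$
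where $s\le J_i$ and $\beta_j\le J_j$.

If $u_i>u_j$, the screen returns except with probability $e^{-cL^{12}}$. The batches contain at most $CL^{13}qe^L$ copies, so their expected charge is at most $\gamma_i+\gamma_j$. As $\Gamma,J_i,J_j\ge1$, the bound follows. ∎

## C Formal Analysis of Rank Assembly

We now prove Theorem 3.1. In Sections C.1 and C.2 we analyse the *ideal run*, in which every gauge call satisfies (G1) and (G2) exactly.

### C.1 The Chart

Put $e_i=v_i-\hat v_i$. We claim that
$$\hat v_i-\hat v_j\ge-4r\quad\Longrightarrow\quad e_i-e_j\ge-\eta\,\big(|\hat v_i-\hat v_j|/r+4\big).\tag{6}$$

To see this, walk from $j$ to its pivot, along consecutive pivots to the pivot of $i$, and then to $i$. Each link between pivots has recorded length greater than $r$. So the walk has at most $|\hat v_i-\hat v_j|/r+2$ links, together with at most two attachments.

By (G1), an attachment has error at most $\eta$, and the true length of a link is at least its recorded length minus $\eta$. This proves (6) when the walk along pivots goes upward. If it goes downward, its recorded length is at most $6r$. No link was then truncated at $20r$, so every link has two-sided error at most $\eta$, and (6) holds again.

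In particular, two users $i,j$ of the same integer satisfy $|e_i-e_j|\le8\eta$.

For each used integer $n$, define the unknown knot $y_n=nr+e_{j(n)}$. Users of $n$ have $\hat v$ within $2r$ of $nr$. Hence, for used integers $n<n'$, (6) gives
$$y_{n'}-y_n\ge(n'-n)r-\eta(n'-n+8)>0 .$$
So there is an increasing bijection $\psi$ of $\mathbb R$ with $\psi(n)=y_n$ that is linear between consecutive used integers.

If $i$ uses $n$, then $y_n-v_i$ is within $8\eta$ of $nr-\hat v_i$. Therefore $\psi(I_i)\supseteq[v_i-r/2,\,v_i+r/2]$.

### C.2 Resampling

Given $H$, let $\xi_1,\dots,\xi_q$ be fresh independent variables with densities proportional to
$$\kappa_i(\xi)=\frac{f(H_i+\xi)}{f(H_i)}\,e^{-\xi^2/(2\sigma^2)} .$$
This is the conditional law of $Z_i-H_i$ given $H_i$. Unconditionally, the variables $H_i+\xi_i$ are thus independent with density $f$, and $\xi_i\sim\mathcal N(0,\sigma^2)$.

Sorting the values $v_i+\xi_i$ therefore gives a true ranking. So does sorting $\tau_i:=\psi^{-1}(v_i+\xi_i)$. Given Steps 1–3, the $\tau_i$ are independent with densities proportional to $\psi'(t)\,\kappa_i(\psi(t)-v_i)$. Moreover $\tau_i\in I_i$ whenever $|\xi_i|\le r/2$.

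Consider a proposal $t\in I_i$. Let $n=\lfloor t\rfloor$ and $\hat\xi=tr-\hat v_i\in[-2r,2r]$. We have $|v_{j(n)}-v_i|\le4r+8\eta\le20r$. So
$$\mathrm{Gauge}(j(n),i)+nr-\hat v_{j(n)}$$
is unbiased for $y_n-v_i$ and lies within $9\eta$ of $nr-\hat v_i$. The same holds for $n+1$.

Taking differences and convex combinations, $2(N+1)$ fresh calls provide the following independent estimates:

- $S$, unbiased for $\psi'(t)$, with $|S-r|\le18\eta$;
- $Y_1,\dots,Y_N$, unbiased for $\psi(t)-v_i$, with $|Y_l-\hat\xi|\le9\eta$.

For complex $|z|\le36\eta$, (3) and $\sigma^2=r^2/(8L)$ show that $\log\kappa_i(\hat\xi+z)-\log\kappa_i(\hat\xi)$ has modulus at most $CL\eta/r=Cc_1$. For small $c_1$, Cauchy's estimate then gives
$$\frac{\kappa_i(\hat\xi+z)}{\kappa_i(\hat\xi)}=1+\sum_{l\ge1}\vartheta_lz^l,\qquad|\vartheta_l|\le\tfrac12(36\eta)^{-l}.$$
The coefficients $\vartheta_l$ are known to the algorithm. The acceptance probability in Step 4 is
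$$A=\frac{S\,\kappa_i(\hat\xi)}{8r}\Big(1+\sum_{l=1}^N\vartheta_l\prod_{l'=1}^l(Y_{l'}-\hat\xi)\Big).\tag{7}$$
In the real run, a proposal is rejected if $A$ is undefined or lies outside $[0,1]$.

In the ideal run, the sum in (7) has modulus at most $1/6$, and $\kappa_i(\hat\xi)\le2$ by (3). Thus $A\in[0,1]$. By independence,
$$\mathbb E[A\mid t]=\frac{\psi'(t)\,\kappa_i(\psi(t)-v_i)}{8r}\,(1+\epsilon_t),\qquad|\epsilon_t|\le4^{-N}.$$
An accepted proposal is therefore within $2\cdot4^{-N}$ in TV of $\tau_i$ conditioned on $I_i$.

Each proposal is accepted with probability at least
$$\frac cr\int_{-r/2}^{r/2}\kappa_i(\xi)\,d\xi\ge\frac{c\sigma}r\ge\frac c{\sqrt L}.$$
So all $L^2$ proposals of an item fail with probability at most $e^{-L}$. Different items use independent proposals and calls.

### C.3 Error and Charge

**Error.** Since $\mathbb P(|G_i|>r/2)\le2e^{-L}$, Step 1 gives up with probability at most $2qe^{-L/4}+2qe^{-L}$.

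In the ideal Step 2, no item is sent to the wrong side of a pivot. Hence the sublist containing a given item shrinks by a factor $3/4$ with probability at least $1/2$ at each level. A Chernoff bound and a union bound show that the depth limit is reached with probability at most $e^{-L}$.

Averaged over the hints, conditioning the $\tau_i$ on the $I_i$ costs at most $\sum_i\mathbb P(|\xi_i|>r/2)\le2qe^{-L}$. Rejection sampling adds at most $Cqe^{-L}$.

Finally, there are at most $CqL^3$ gauge calls. By Lemma B.2, the real and ideal runs differ by at most $CqL^3e^{-3L}$ in TV. For $L\ge C\log q$, these errors sum to at most $e^{-L/5}$.

**Waves.** Each level of Step 2 takes at most two waves, as does Step 4. There are thus at most $CL$ waves.

**Charge.** This argument applies directly to the real run. Condition on a successful Step 1.

In a sublist of size $n$, an item is the pivot with probability $1/n$, and then takes part in $n-1$ calls. Otherwise it takes part in one. So Step 2 involves each item in at most $CL$ calls in expectation.

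In Step 4, each item makes at most $CL^3$ calls of its own. It can represent only the four integers that it uses. If such an integer has $n$ users, the item represents it with probability $1/n$, and then serves at most $CnL^3$ calls.

Each item therefore takes part in at most $CL^3$ calls in expectation. By Lemma B.2, the conditional expected charge is at most $CL^{16}\Gamma\sum_iJ_i\gamma_i$.

It remains to average over the hints. Nothing is requested when Step 1 fails. Each of $F(Z_i)$ and $\bar F(Z_i)$ is uniform on $[0,1]$, and $\int_{e^{-L/4}}^1dy/y=L/4$. By (5) and the independence of the $Z_i$,
$$\mathbb E\big[J_i\,\mathbb I(\text{Step 1 succeeds})\big]\le CL^2 .$$
This completes the proof of Theorem 3.1. ∎

## D Proof of the Lower Bound

We prove Theorem 3.4. Let $L=\lceil C\log(qT)\rceil$ and $\omega=c_0L^{-2}$. Choose $\Delta\in[1,B]$ with
$$U_{1,q-1}(\Delta)\ge\nu(1)\,\Gamma\,U_{1,k-1}(\Delta).$$
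The maximiser defining $\Gamma$ works if it is at least $1$. Otherwise $\Gamma\le1/\nu(1)$, and $\Delta=1$ works.

Put $p'=U_{1,k-1}(\Delta)$. Then $p'\ge\nu(\Delta)\ge T^{-1/2}\ge e^{-L}$, and exponential tails give $\Delta\le CL$.

Let $\delta=\omega/\sqrt{qT}$, which is at most $\min\{\omega/2,1/q\}$. On items $(x_1,x_2,y)$, define
$$u^1=(\delta,\,0,\,-\Delta+\omega),\qquad u^2=(0,\,\delta,\,-\Delta+\omega/2),\qquad u^3=(0,\,\delta,\,-\Delta+\omega).$$
The class is $\mathcal F=\{u^1,u^2\}$, and it has range $B$. The utility $u^3$ is used only in the analysis.

**Full rankings.** Let $b$ be the smallest integer in $[1,q-1]$ with $U_{1,b}(\Delta)\ge1/2$, or $q-1$ if there is none. By Lemma A.2(2), the number $p=U_{1,b}(\Delta)$ satisfies
$$\tfrac12U_{1,q-1}(\Delta)\le p\le\tfrac34 .$$

For $n=\lceil L^8/p\rceil$ rounds, or until the horizon, show one copy of $y$ and $q-1$ copies of $x_2$. Record whether $y$ beats one of the first $b$ copies.

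By Lemma A.1, the probabilities of this event under $u^1$ and $u^2$ are at most $3p/2$ and differ by at least $cp/L^3$. By Bernstein's inequality, thresholding the observed frequency identifies the utility with error probability at most $e^{-L}$. Afterwards, show only the item inferred to be best. This gives
$$\mathcal R_T^{(q)}(\mathcal F)\le n\,(\Delta/q+\delta)+\delta Te^{-L}\le\frac{CL^9}{qp}.\tag{8}$$

**Blocks of size at most $k$.** Fix a $k$-block learner. Let $\mathbb P_h$ be the law of its history under $u^h$, and let $n_y$ be the number of copies of $y$ that it shows.

Couple the runs under $u^2$ and $u^3$ by using the same noise and the same internal randomness. While the histories agree, a block can be ranked differently only if, under $u^3$, a copy of $y$ beats a copy of $x_1$ or $x_2$. For each copy of $y$ this has probability at most $U_{1,k-1}(\Delta-\omega)\le3p'/2$. Hence
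$$\mathrm{TV}(\mathbb P_2,\mathbb P_3)\le\tfrac32\,p'\,\mathbb E_2n_y .$$

To compare $u^3$ with $u^1$, reveal all noisy utilities. By (3), the Kullback–Leibler divergence contributed by one slot is at most its $\chi^2$ divergence, and so at most
$$\mathbb E\big(e^{eK\delta W(\zeta)}-1\big)^2\le C\delta^2 .$$
Here we used $\mathbb E\,e^{W(\zeta)/2}<\infty$, which holds because $V$ grows at least linearly. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_1,\mathbb P_3)\le C\delta\sqrt{qT}=C\omega\le1/8 .$$

Suppose first that $\mathbb E_2n_y\ge1/(12p')$. The gap of $y$ is at least $1/2$, so the regret under $u^2$ is at least $1/(24qp')$.

Otherwise $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le1/4$. Let $\pi\in[0,1]$ be the fraction of all slots given to $x_1$. The regrets under $u^1$ and $u^2$ sum to at least
$$\delta T\,(1-\mathbb E_1\pi+\mathbb E_2\pi)\ge\tfrac34\,\omega\sqrt{T/q}\ge\frac{3\omega}{4qp'} .$$

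Since the learner was arbitrary, $\mathcal R_T^{(k)}(\mathcal F)\ge c/(L^2qp')>0$. Combining this with (8) and $p/p'\ge c\Gamma$ proves the theorem. ∎
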